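# A Polynomial-Time Algorithm for Continuous Optimal Transport on Convex Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

When one of two planar distributions is discrete, their optimal transport (OT) cost can be approximated within $\varepsilon$ in time polynomial in $\log\frac1\varepsilon$ [Agarwal et al., NeurIPS 2024]. When both are continuous, all guarantees known to us are polynomial in $\frac1\varepsilon$, even for uniform distributions on two convex polygons. In this paper, we obtain polylogarithmic dependence in a fully continuous setting. Let $\mu$ have a piecewise-constant density on a triangulated convex polygon, with a bounded ratio between its values, and let $\nu$ be uniform on a convex polygon. We give a deterministic algorithm that computes the 2-Wasserstein distance, and evaluates the optimal map and its inverse at any point, within error $\varepsilon$. Its running time is polynomial in the input length and $\log\frac1\varepsilon$, with no assumption on angles or aspect ratios. We first prove that the optimal potential is analytic on each closed triangle, apart from finitely many points, with affine-invariant bounds. We then show that any near-optimal dual solution reveals a mesh on which its error can be halved.

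## 1 Introduction

Optimal transport provides a distance between two probability distributions and a canonical map from one to the other. A basic case is the map that turns a given planar density into a uniform one, as in the construction of cartograms [9]. Both distributions are then continuous, and one of them is usually discretized only so that a solver can be applied.

More formally, let $A,B\subset\mathbb R^2$ be convex polygons and let $\mathcal T$ be a triangulation of $A$. Let $\mu$ be a probability distribution on $A$ whose density is a positive constant on each triangle, with any two values differing by a factor of at most $\Lambda$. Let $\nu$ be the uniform distribution on $B$. All coordinates and density values are rational. We write $L$ for the bit length of this *instance* and $n$ for the total number of vertices of $\mathcal T$ and $B$. The *2-Wasserstein distance* is given by
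$$W_2(\mu,\nu)^2=\min_T\int_A\|x-Tx\|^2\,d\mu(x),$$
where $T$ ranges over maps that push $\mu$ forward to $\nu$.

The optimal map is the gradient of a convex *optimal potential* $u$, which solves a Monge–Ampère equation [10, 11]. This function is not smooth. Its Hessian is discontinuous wherever the density jumps. Even for uniform densities, where $u$ belongs to every $W^{2,p}$ with $p<\infty$ [25], the Hessian can be unbounded at the boundary. Collins and Tong [13] characterize when this happens for polygons.

Existing methods replace the continuous problem by a finite one, using point masses [7, 22], grids [18], or finite differences [6]. Where error bounds are known, they decay as a power of the number of unknowns. For point masses this cannot be avoided, since a map that takes $N$ values is $\Omega(N^{-1/2})$ away from $T$. Hence even a linear-time semi-discrete solver would need time exponential in the number of digits requested. Kernel methods [26] obtain better powers but require smoothness. Rakshit and Sen [24] prove density theorems for explicit planar maps generated by polynomials. We know of no earlier bound polynomial in $\log\frac1\varepsilon$ for general convex polygons, even when $\Lambda=1$.

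Such bounds are available when $\nu$ is discrete. Newton's method converges linearly under regularity assumptions [20]. Recently, Agarwal, Raghvendra, Shirzadian, and Yao [1, 2] removed all assumptions on $\mu$ using cost scaling. In each scale, they partition $A$ by an arrangement of *$\delta$-expanded Voronoi cells* of the points of $\nu$. In the plane, their algorithm [1] takes $O(N^4\log N\log\frac1\varepsilon)$ time for $N$ points, given a constant-time oracle for the mass of a triangle.

**Our Contributions.** We show that high precision does not require either distribution to be discrete.

**Theorem 1.1.** *Fix $\Lambda\ge1$. There is a deterministic algorithm that, given an instance of length $L$ and $\varepsilon\in(0,\frac12)$, computes $W_2(\mu,\nu)$ within additive error $\varepsilon$ in $(L+\log\frac1\varepsilon)^{O(1)}$ bit operations. Given rational points $x\in A$ and $y\in B$, it also computes $Tx$ and $T^{-1}y$ within distance $\varepsilon$, in time polynomial in $L$, $\log\frac1\varepsilon$, and the lengths of $x$ and $y$. Only the constant factors, and not the exponents, depend on $\Lambda$.*

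Our starting point is that, although $\nu$ has infinitely many points, only $n$ families of expanded cells matter. They belong to the *singular set* $\Sigma$, which consists of the vertices of $\mathcal T$ and the preimages under $T$ of the vertices of $B$.

**Theorem 1.2.** *The restriction of $u$ to any closed triangle of $\mathcal T$ extends analytically across each point of that triangle outside $\Sigma$. Moreover, for every $\varepsilon\in(0,\frac12)$ there is an arrangement of $O(n\log\frac1\varepsilon)$ lines such that, on each of its cells in $A$, the function $u$ is within $\varepsilon\operatorname{diam}(A)\operatorname{diam}(B)$ of a polynomial of degree $O(\log\frac1\varepsilon)$. The implied constants depend only on $\Lambda$.*

Combining graded meshes with high-degree polynomials is the idea of the $hp$ finite element method for linear elliptic equations [16], and Theorem 1.1 is analogous to high-precision conformal mapping of polygons [8]. Two obstacles are specific to OT. First, the equation is not uniformly elliptic, so the right shape of a mesh cell depends on the solution. A neighborhood of that shape may also be crossed by many nearly parallel edges. Second, part of $\Sigma$ is unknown, and it must be located with exponential accuracy. We overcome the first obstacle with affine-invariant estimates that do not depend on the number or spacing of the edges. For the second, we adapt the scaling scheme of [1, 2]: the solution of each scale determines the expanded cells, and hence the mesh, of the next.

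Our polynomial has a large degree, and we make no claim of practicality. Unlike [1], we also read $\mu$ explicitly. Section 5 shows that a triangle oracle alone does not suffice once $\nu$ is continuous.

## 2 Geometric Framework

Throughout, $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line. We write $|E|$ for area and $\mathbb D_R$ for the disc of radius $R$ about the origin. After scaling, we assume $A,B\subset\mathbb D_{1/2}$. Both polygons contain discs of radius $2^{-O(L)}$. The lemmas of this section are proved in Appendix A.

**Optimal potential.** We use the following results of Brenier and Caffarelli [10, 11, 12]; see also [19] and [13, Section 2]. The optimal map $T:A\to B$ is a homeomorphism. It is the gradient of a convex $C^1$ function $u:\mathbb R^2\to\mathbb R$ that satisfies
$$\det D^2u=f\,\mathbf 1_A$$
in the Alexandrov sense, where $f$ is $|B|$ times the density of $\mu$. The function $v(y)=\max_{x\in A}(\langle x,y\rangle-u(x))$ is $C^1$, and $\nabla v=T^{-1}$ on $B$. In the interior of each triangle, $u$ is smooth, and therefore real analytic [23]. We choose the additive constant so that $|u|\le1$ on $A$.

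**$\delta$-expanded cell.** For $x,z\in A$, define
$$D(x,z)=u(x)+v(Tz)-\langle x,Tz\rangle=u(x)-u(z)-\langle Tz,x-z\rangle,$$
$$q(x,z)=D(x,z)+D(z,x)=\langle x-z,Tx-Tz\rangle .$$
Both quantities lie in $[0,1]$. The *$\delta$-expanded cell* of $z$ is the convex set
$$V_z^\delta=\{x\in A: D(x,z)\le\delta\}.$$
It consists of the points that would prefer the target $Tz$ if its price $v(Tz)$ were lowered by $\delta$. It is thus the continuous form of the expanded Voronoi cell of [1]. In Monge–Ampère theory it is called a section. The corresponding cell in $B$ is $V_z^{*\delta}=\{Tx:D(z,x)\le\delta\}$. The next lemma belongs to Caffarelli's theory [12, 19]. We include a proof to confirm that its constants do not depend on the shapes of $A$ and $B$.

**Lemma 2.1.** *For $x,x',z\in A$, $\delta>0$, and $t\in(0,1]$, the following hold, as do their counterparts with $A$ and $B$ exchanged.*

- *(G1) $q(x,z)\le C\,D(x,z)$ and $q(x,x')\le C\,(q(x,z)+q(z,x'))$.*
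- *(G2) $D(z+t(x-z),z)\le t^{1+c}D(x,z)$.*
- *(G3) If $a,a',x,x'\in V_z^\delta$, then $|\langle a-a',Tx-Tx'\rangle|\le C\delta$.*
- *(G4) $|V_z^{t\delta}|\ge t^2|V_z^\delta|$, and hence $\mu(V_z^{t\delta})\ge t^2\mu(V_z^\delta)/\Lambda$.*
- *(G5) $\|Tx-Tz\|\le 2^{O(L)}q(x,z)^c$. In particular, $u$ is strictly convex on $A$.*

**Polynomial approximation.** Let $q(z,\Sigma)=\min_{\sigma\in\Sigma}q(z,\sigma)$, and let $\theta>0$ be a sufficiently small constant. A convex polygon $Q$ is *regular* if it lies in one triangle of $\mathcal T$ and has an interior point $z$ with $q(x,z)\le\theta\,q(z,\Sigma)$ for all $x\in Q$. The following lemma is our main analytic estimate.

**Lemma 2.2.** *On a regular polygon, $u$ is within $C2^{-k}$ of a polynomial of degree at most $k$, for every $k\ge1$.*

Near $\Sigma$, a much weaker bound suffices.

**Lemma 2.3.** *On any cell $V_z^\delta$, $u$ is within $C\delta/k$ of a polynomial of degree at most $k$, for every $k\ge1$.*

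**Duality gap.** A *potential* is a bounded lower semicontinuous function $\phi:A\to\mathbb R$. It need not be convex or continuous. Define
$$\phi^*(y)=\max_{x\in A}\big(\langle x,y\rangle-\phi(x)\big),\qquad J(\phi)=\int\phi\,d\mu+\int\phi^*d\nu .$$
The *reduced cost* $r_\phi(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle$ is nonnegative, and
$$\operatorname{gap}(\phi):=J(\phi)-J(u)=\int r_\phi(x,Tx)\,d\mu(x)\ge0 .$$
Since $J(u)=\int\langle x,Tx\rangle\,d\mu$, we have
$$W_2(\mu,\nu)^2=\int\|x\|^2d\mu+\int\|y\|^2d\nu-2J(u).\tag{1}$$

**Resolved cells.** We call $V_z^\delta$ *$\gamma$-resolved* if $\delta\,\mu(V_z^\delta)\ge\gamma$. A potential with gap $\gamma$ determines every such cell up to constant factors.

**Lemma 2.4.** *If $\operatorname{gap}(\phi)\le\gamma$ and $V_z^\delta$ is $\gamma$-resolved, then*

- *(R1) $D(x,z)\le2r_\phi(x,Tz)+C\delta$ for all $x\in A$,*
- *(R2) $r_\phi(x,Tz)\le C\delta$ on at least half of the area of $V_z^\delta$, and*
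- *(R3) every minimizer $y$ of $r_\phi(z,\cdot)$ over $B$ satisfies $q(T^{-1}y,z)\le C\delta$.*

## 3 Algorithm

Our algorithm alternates between reading a mesh from the current potential and finding a near-best piecewise polynomial on that mesh.

### 3.1 Overview

Initially, set $\gamma=1$ and $\phi=0$. Each scale consists of three steps.

1. *Meshing:* Compute an arrangement $\mathcal X$ of lines from $\phi$ and $\gamma$, using the BUILDMESH procedure of Section 3.2.
2. *Optimization:* Set $k=\lceil C_0(n+\log\frac1\gamma)\rceil$ for a large constant $C_0$. Replace $\phi$ by a piecewise polynomial of degree at most $k$ on $\mathcal X$, using the OPTIMIZE procedure of Section 3.3.
3. *Scale update:* Halve $\gamma$.

The algorithm stops after $O(L+\log\frac1\varepsilon)$ scales.

**Invariants.** At the start of each scale,

- (I1) $\operatorname{gap}(\phi)\le\gamma$, and
- (I2) the description of $\phi$ has $(L+\log\frac1\gamma)^{O(1)}$ bits.

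For the analysis, let $\delta_\sigma$ be the smallest integer power of two for which $V_\sigma^{\delta_\sigma}$ is $\gamma$-resolved, where $\sigma\in\Sigma$. Since $V_\sigma^1=A$, we have $\gamma\le\delta_\sigma\le1$. We call $V_\sigma^{2\delta_\sigma}$ the *core* of $\sigma$. By minimality and (G4),
$$\delta_\sigma\,\mu(V_\sigma^{2\delta_\sigma})\le C\gamma.\tag{2}$$

**Remark.** The algorithm does not know where an unknown singular point lies within its core. However, by (2), even an affine approximation on a core adds only $O(\gamma)$ to the gap. Thus the threshold in Lemma 2.4 matches the approximation error up to a constant, and the factor $1/k$ in Lemma 2.3 is enough to make progress.

### 3.2 BUILDMESH Procedure

The procedure first chooses an *anchor* $y_\sigma\in B$ for each $\sigma\in\Sigma$. If $\sigma$ is the preimage of a vertex of $B$, the anchor is that vertex. If $\sigma$ is a vertex of $\mathcal T$, the anchor is a minimizer of $r_\phi(\sigma,\cdot)$ over $B$. Neither case requires knowledge of $T$.

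Let $C_1,C_2,C_3$ be large integer constants, chosen in this order. For each anchor and each $\delta\in\{\gamma,2\gamma,4\gamma,\dots,1\}$, the procedure does the following.

1. Find three points spanning a triangle of maximum area among the points of the compact set
$$\tilde V=\{x\in A:r_\phi(x,y_\sigma)\le C_1\delta\}.$$
2. Round them to dyadic rational points, with error at most $\gamma^2|A|/C_2$.
3. Unless the rounded points are collinear, use them as an affine coordinate frame. Draw the lines of the grid with spacing $1/C_3$ that covers $[-C_2,C_2]^2$ in this frame.

Ties are broken lexicographically. The procedure returns the arrangement $\mathcal X$ of all these lines and the lines supporting the edges of $\mathcal T$. By a *mesh cell* we mean a closed two-dimensional face of $\mathcal X$ inside $A$.

**Lemma 3.1.** *Suppose (I1) holds. Then*

- *(M1) $\mathcal X$ has $O(n\log\frac2\gamma)$ lines, each described by $O(L+\log\frac1\gamma)$ bits, and*
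- *(M2) every mesh cell is regular or lies in a core.*

See Appendix B for the proof.

### 3.3 OPTIMIZE Procedure

A choice of one polynomial of degree at most $k$ per mesh cell defines a potential. Where mesh cells meet, we take the smallest value. By (M1), each mesh cell contains an axis-parallel square of side $2^{-O(L+\log(1/\gamma))}$. Lagrange interpolation on this square gives a number $H$, with $\log H=(L+\log\frac1\gamma)^{O(1)}$, that bounds the coefficients of every polynomial of degree at most $k$ that is bounded by $C$ on a mesh cell.

Let $\mathcal P$ be the set of these potentials whose coefficients lie in $[-H,H]$. The procedure minimizes $J$ over the coefficients by the ellipsoid method.

**Lemma 3.2.** *The procedure returns a piecewise polynomial $\phi$ such that*

- *(O1) $J(\phi)\le J(\psi)+\gamma/4$ for every $\psi\in\mathcal P$, and*
- *(O2) the running time and the length of the output are $(L+\log\frac1\gamma)^{O(1)}$.*

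See Appendix B for the proof.

## 4 Algorithm Analysis

**Proof of invariants (I1) and (I2).** Both hold initially, because $r_0\le1$ on $A\times B$. Consider a scale that starts with (I1).

On each mesh cell, approximate $u$ by Lemma 2.2 or Lemma 2.3, according to (M2). Add the error bound to each polynomial so that it lies above $u$. This gives $\psi\in\mathcal P$ with $\psi\ge u$. The difference $\psi-u$ is at most $C2^{-k}$ on regular mesh cells, and at most $C\delta_\sigma/k$ on the other mesh cells in the core of $\sigma$. Since $\psi\ge u$ implies $\psi^*\le v$, inequality (2) yields
$$\operatorname{gap}(\psi)\le\int(\psi-u)\,d\mu\le C2^{-k}+\frac Ck\sum_{\sigma\in\Sigma}\delta_\sigma\,\mu(V_\sigma^{2\delta_\sigma})\le C2^{-k}+\frac{Cn\gamma}{k}\le\frac\gamma4$$
when $C_0$ is large. By (O1), the new potential has gap at most $\gamma/2$, which proves (I1).

Invariant (I2) follows from (O2). Bit lengths do not accumulate between scales, because OPTIMIZE sees the old potential only through the rounded lines in (M1).

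**Proof of correctness.** By (1) and (I1), evaluating $J(\phi)$ within $\gamma$ gives $W_2^2$ within $4\gamma$, and hence $W_2$ within $2\sqrt\gamma$.

Now let $\gamma\le1/\Lambda$ and $\delta=(\Lambda\gamma)^{1/3}$. By (G4), $\mu(V_z^\delta)\ge\delta^2/\Lambda$, so every cell $V_z^\delta$ is $\gamma$-resolved. Given $x\in A$, we return a minimizer of $r_\phi(x,\cdot)$ over $B$. By (R3) and (G5), it is within $2^{O(L)}\gamma^c$ of $Tx$. Given $y\in B$, we return a point $x$ with $r_\phi(x,y)=0$. By (R1), (G1), and the counterpart of (G5), it is within $2^{O(L)}\gamma^c$ of $T^{-1}y$. After $O(L+\log\frac1\varepsilon)$ scales, all these errors are below $\varepsilon/2$, which leaves room to round the outputs.

**Efficiency of the algorithm.** We use the following facts from real algebraic geometry [5]. Consider prenex formulas over the reals with a bounded number of variables, in which polynomials are written densely. For such formulas, quantifier elimination and cylindrical algebraic decomposition, including descriptions of the cells, take polynomial time. A point defined by such a formula can be approximated to $j$ bits in time polynomial in $j$ and the length of the formula.

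By (I2), the graphs of $\phi$, $\phi^*$, and $r_\phi$ have such formulas of polynomial length. So do the anchors, the maximum-area triples, and the lexicographically first answers to queries. Hence BUILDMESH and the queries take polynomial time. By (O2), so does OPTIMIZE, and Lemma B.1 evaluates $J(\phi)$. This proves Theorem 1.1.

## 5 Compact Representations and the Oracle Model

**Proof of Theorem 1.2.** The analytic extension is established in the proof of Lemma 2.2. For the second claim, translate and scale $A$ and $B$ separately so that both lie in $\mathbb D_{1/2}$ and have diameter at least $\frac18$. Apply the construction of Section 3.2 to $\phi=u$, with $\gamma$ a power of two comparable to a small constant times $\varepsilon^3$. As in Section 4, $\delta_\sigma\le C\gamma^{1/3}$. The claim now follows from Lemmas 3.1, 2.2, and 2.3 with $k=O(\log\frac1\varepsilon)$. $\square$

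The algorithm of [1] accesses $\mu$ only through the masses of triangles, and its number of queries does not depend on $\mu$. For a continuous target, no such bound can be polynomial in $\log\frac1\varepsilon$.

**Proposition 5.1.** *Let $\nu$ be uniform on $[0,1]^2$. A deterministic algorithm that computes $W_2(\mu,\nu)^2$ within $\varepsilon$, for every piecewise-constant density on the square with values in $[\frac12,\frac32]$, needs $\Omega(\varepsilon^{-1/3})$ triangle queries.*

*Proof.* Suppose the algorithm makes $m$ queries when $\mu=\nu$. Split $[0,1]$ into $m+2$ intervals of length $h=1/(m+2)$. By linear algebra, some function $g(x_1)$ that is constant on these intervals has $\max|g|=\frac12$ and integrates to zero over the square and over its intersection with each query. The algorithm cannot distinguish the density $1+g$ from the uniform one.

Let $G(t)=\int_0^tg$. The cost of transporting the first marginal alone is $\int_0^1G^2(1+g)$. This is at least $h^3/96$, since $G$ has slope $\pm\frac12$ on one of the intervals. Hence $2\varepsilon\ge h^3/96$. $\square$

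## 6 Conclusion

We showed that optimal transport from a piecewise-constant density of bounded ratio on a convex polygon to a uniform convex polygon can be computed in time polynomial in the input length and the number of digits. Our argument uses the uniformity of $\nu$ to ensure that the Hessian of $u$ jumps only along known segments. We end with a question: is there a polynomial-time algorithm when both densities are piecewise constant, or when $A$ and $B$ are polytopes in $\mathbb R^3$? In both cases, one expects singularities along unknown curves.

## References

[1] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. A combinatorial algorithm for the semi-discrete optimal transport problem. In *Advances in Neural Information Processing Systems*, 2024.

[2] P. K. Agarwal, S. Raghvendra, P. Shirzadian, and K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. In *Proc. ACM-SIAM Sympos. on Discrete Algorithms*, 2024.

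[3] S. B. Angenent. Nonlinear analytic semiflows. *Proc. Royal Society of Edinburgh A*, 115, 1990.

[4] K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[6] J.-D. Benamou, B. D. Froese, and A. M. Oberman. Numerical solution of the optimal transportation problem using the Monge–Ampère equation. *Journal of Computational Physics*, 260, 2014.

[7] R. J. Berman. Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport. *Foundations of Computational Mathematics*, 21, 2021.

[8] C. J. Bishop. Conformal mapping in linear time. *Discrete & Computational Geometry*, 44, 2010.

[9] P. Bogdan. The optimal-transport cartogram: world population as a Brenier map. arXiv:2609.14089, 2026.

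[10] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

[11] L. A. Caffarelli. The regularity of mappings with a convex potential. *Journal of the AMS*, 5, 1992.

[12] L. A. Caffarelli. Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.*, 45, 1992.

[13] T. C. Collins and F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395, 2025.

[14] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

[15] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] B. Guo and I. Babuška. The h-p version of the finite element method. *Computational Mechanics*, 1, 1986.

[17] C. E. Gutiérrez. *The Monge–Ampère Equation*. Birkhäuser, 2nd edition, 2016.

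[18] P. M. Jacobs and J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.

[19] Y. Jhaveri and O. Savin. On the regularity of optimal transports between degenerate densities. *Arch. Ration. Mech. Anal.*, 245, 2022.

[20] J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Math. Society*, 21, 2019.

[21] P. Lairez, M. Mezzarobba, and M. Safey El Din. Computing the volume of compact semi-algebraic sets. In *Proc. ISSAC*, 2019.

[22] W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA Journal of Numerical Analysis*, 41, 2021.

[23] C. B. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations, I. *American Journal of Mathematics*, 80, 1958.

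[24] A. Rakshit and A. Sen. On the planar optimal transport problem. arXiv:2611.28490, 2026.

[25] O. Savin and H. Yu. Regularity of optimal transport between planar convex domains. *Duke Mathematical Journal*, 169, 2020.

[26] A. Vacher, B. Muzellec, A. Rudi, F. Bach, and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. In *Proc. Conference on Learning Theory*, 2021.

[27] Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics*, 57, 1987.

## A Missing Proofs of Section 2

### A.1 Geometry of expanded cells

*Proof of Lemma 2.1.* We start with the first part of (G1). Let $x\ne z$, write $q=q(x,z)$, and take any $h>2D(x,z)$. We show that $q\le Ch$. Extend $D(\cdot,z)$ to the plane by its defining formula, and put $o=z+\frac34(x-z)$.

The graph of $u$ contains no line, so centered sections exist [12]. That is, there is an affine function $\ell$ such that the concave function $\psi=\ell-D(\cdot,z)$ has $\psi(o)=h$, and $S=\{\psi>0\}$ is bounded with centroid $o$. The centroid divides every chord through it in a ratio between $\frac12$ and $2$. By concavity, $\psi\le3h$.

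Choose affine coordinates with origin $o$ and $\mathbb D_1\subset S\subset\mathbb D_C$, and let $\mathfrak m$ be the Monge–Ampère measure of $u$ in these coordinates. Since $o\in A$, we have $\frac12(S\cap A)\subset\frac12S\cap A$, so $\mathfrak m(S)\le4\Lambda\,\mathfrak m(\frac12S)$. On $\frac12S$ we have $\|\nabla\psi\|\le6h$, so $\mathfrak m(S)\le Ch^2$. Alexandrov's maximum principle [17] now gives
$$\psi(a)^2\le Ch^2\operatorname{dist}(a,\partial S)\qquad(a\in S).\tag{3}$$

Parametrize the line through $z$ and $x$ as $z_t=z+t(x-z)$, and put $g(t)=D(z_t,z)$. Then $0\le g\le h/2$ on $[0,1]$, and $g(t)\ge(t-1)q$. The line meets $S$ in an interval $(\frac34-b',\frac34+b)$ with $\frac12\le b'/b\le2$, at whose endpoints $\ell=g$.

If $b\le\frac14$, both endpoints lie in $[0,1]$. This gives $\ell(o)\le h/2$, a contradiction. So $b=\frac14+e$ with $e>0$, and the interval contains $[\frac58,1]$. There $0\le\ell\le3.5h$, so the slope of $\ell$ in $t$ is at most $10h$. At the right endpoint, we obtain $qe\le3.5h+10he$.

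Suppose $q\ge50h$. Then $e\le5h/q\le0.1$, so $b'\le0.7$ and the left endpoint lies in $[0,1]$. There $\ell\le h/2<\ell(o)$. Hence $\ell$ increases with $t$, and $\psi(x)\ge h/2$. Also, $\operatorname{dist}(x,\partial S)\le4e\|x-o\|\le Ce$. By (3), $e\ge c$, and thus $q\le Ch$.

For (G2), note that $tg'(t)=q(z_t,z)=g(t)+D(z,z_t)$. By what we just proved, this lies between $(1+c)g(t)$ and $Cg(t)$. Integration gives
$$t^Cg(1)\le g(t)\le t^{1+c}g(1).\tag{4}$$

For the second part of (G1), let $a$ be the midpoint of $x$ and $x'$. Then
$$D(x,z)+D(x',z)=D(x,a)+D(x',a)+2D(a,z)\ge D(x,a).$$
By the first part and (4), $D(x,a)\ge cD(a,x)\ge cD(x',x)\ge c\,q(x,x')$.

Property (G3) follows from (G1) and the identity
$$\langle a-a',Tx-Tx'\rangle=D(a,x')-D(a,x)-D(a',x')+D(a',x).$$
Property (G4) holds because $z+t(V_z^\delta-z)\subset V_z^{t\delta}$ by convexity.

For (G5), take any positive $\delta\in[q(x,z),1]$ and put $t=\delta^{1/(1+c)}$. By (G2), $z+t(A-z)\subset V_z^\delta$. By (G3), $|\langle a-a',Tx-Tz\rangle|\le C\delta/t$ for all $a,a'\in A$. The bound follows because $A$ contains a disc of radius $2^{-O(L)}$. Since $T$ is injective, $q(x,z)>0$ for $x\neq z$.

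Finally, exchanging $A$ and $B$ swaps the arguments of $D$. This preserves (G1), from which the other properties were derived. $\square$

*Proof of Lemma 2.3.* Let $V=V_z^\delta$. Choose affine coordinates with origin $z$ in which the John ellipse of $V-V$ is the unit disc. Then $V\subset[-2,2]^2$, and by (G3) the function $D(\cdot,z)$ is $C\delta$-Lipschitz on $V$. Extend it to the square with the same Lipschitz constant. By Jackson's theorem, it is within $C\delta/k$ of a polynomial of degree at most $k$. The lemma follows because $u-D(\cdot,z)$ is affine. $\square$

### A.2 Recovering cells from a potential

*Proof of Lemma 2.4.* We average along segments, as in the usual proof of the Poincaré inequality on a convex set. Put $w=\phi-u$ and $G(a)=r_\phi(a,Ta)$. For all $a,a'\in A$,
$$0\le r_\phi(a',Ta)=G(a)+w(a')-w(a)+D(a',a).\tag{5}$$

Let $V=V_z^\delta$, and let $\bar w$ be the average of $w$ over $V$ with respect to area. Fix $x\in A$ and an integer $m$. Choose $a$ uniformly from $V$, and put $a_i=a+\frac im(x-a)$. By telescoping and (G1),
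$$\sum_{i<m}D(a_{i+1},a_i)\le\sum_{i<m}q(a_{i+1},a_i)=\frac{q(x,a)}m\le\frac Cm\big(D(x,z)+\delta\big).$$
Take $m$ to be a constant with $C/m\le\frac12$. For $i<m$, the point $a_i$ is uniform on a subset of $A$ of area at least $|V|/m^2$. Hence
$$\mathbb E\,G(a_i)\le\Lambda m^2\gamma/\mu(V)\le\Lambda m^2\delta .$$
Summing (5) over consecutive points and taking expectations gives
$$w(x)\ge\bar w-\tfrac12D(x,z)-C\delta .$$

The function $r_\phi(\cdot,Tz)$ differs from $w+D(\cdot,z)$ by a constant. The minimum of $w+D(\cdot,z)$ is at least $\bar w-C\delta$, and its average over $V$ is at most $\bar w+\delta$. Therefore
$$r_\phi(x,Tz)-\min_Ar_\phi(\cdot,Tz)\ge\tfrac12D(x,z)-C\delta,\tag{6}$$
and the left side has average at most $C\delta$ over $V$. The minimum in (6) is zero by the definition of $\phi^*$. This proves (R1), and Markov's inequality gives (R2).

The proof of (6) used only that $r_\phi\ge0$ and $\int G\,d\mu\le\gamma$. It therefore applies with $(A,\phi,u)$ and $(B,\phi^*,v)$ exchanged. By (G1), $V_z^{*C\delta}$ contains $T(V)$, so it is $\gamma$-resolved with respect to $\nu$. The exchanged form of (6) shows that a minimizer $y$ of $r_\phi(z,\cdot)$ has $D(z,T^{-1}y)\le C\delta$. With (G1), this proves (R3). $\square$

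### A.3 Analyticity away from the singular set

Given $z\in A$, $\delta>0$, and an invertible matrix $M$, consider the change of variables
$$x=z+Mx',\qquad y=Tz+\delta M^{-\top}y',\qquad u'(x')=D(x,z)/\delta .$$
It preserves the relation $T=\nabla u$, divides $D$ and $q$ by $\delta$, and multiplies $f$ by $(\det M)^2/\delta^2$. Properties (G1)–(G4) are unchanged. We drop the primes, so that $u\ge0$, $u(0)=0$, and $T0=0$.

**Lemma A.1.** *One can choose $M$ so that $1\le f\le\Lambda$ and, for all $x\in A$,*
$$\|x\|+\|Tx\|\le C(1+u(x))^{1-c},\qquad u(x)\le C\big(1+\min\{\|x\|,\|Tx\|\}\big)^C.\tag{7}$$

*Proof.* Fix $\det M$ so that $\min f=1$. Let $V=V_0^1$ and $V^*=V_0^{*1}$. By (G1), $T(V_0^{1/C})\subset V^*\subset T(V_0^C)$. By (G4), $V$ and $V^*$ thus have comparable areas. So do the John ellipses $E$ of $V-V$ and $E^*$ of $V^*-V^*$.

A further change of determinant one makes $E$ and $E^*$ homothetic: make $E$ round, rotate to the axes of $E^*$, and apply a diagonal matrix. The ratio of the homothety lies in $[c,C]$. By (G3), inner products between $E$ and $E^*$ are at most $C$. Hence $V,V^*\subset\mathbb D_C$.

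Let $t=\max\{1,u(x)\}$. By (G1), (G2), and the counterpart of (G2), we have $t^{-1/(1+c)}x\in V$ and $(Ct)^{-1/(1+c)}Tx\in V^*$. This proves the first inequality. The second follows from the first and $u(x)\le q(x,0)\le\|x\|\,\|Tx\|$. $\square$

**Lemma A.2.** *There are constants $R$ and $\rho>0$ with the following property. In the coordinates of Lemma A.1, suppose that $0$ is interior to a triangle $\triangle$ of $\mathcal T$, and that no vertex of $\mathcal T$ or $B$ lies in $\mathbb D_R$. Then $u$ agrees on $\triangle\cap(-\rho,\rho)^2$ with a function that is holomorphic and bounded by $C$ on the complex polydisc of radius $\rho$.*

*Proof.* We straighten all nearby edges at once and apply the classical partial Legendre transform along them. The result is a small perturbation of a linear elliptic system whose coefficients depend on one variable. The size $\eta$ of the perturbation tends to zero as $R\to\infty$. All other constants below are independent of $R$, which is chosen last.

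**Step 1: Straightening the edges.** Let $R_1\ge2$ be a constant to be fixed shortly. The edges of $\mathcal T$ that meet $\mathbb D_{2R_1}$ cross $\mathbb D_R$ in pairwise disjoint chords. Rotate both planes so that one of these edges, if there is any, is horizontal. Since their lines do not cross in $\mathbb D_R$, they have equations $x_2=s_i+\beta_ix_1$ with
$$|\beta_i|\le\eta,\qquad|\beta_i-\beta_j|\le\eta|s_i-s_j|,\qquad \eta=O(R_1/R).$$
Interpolate the values $\beta(s_i)=\beta_i$ linearly, and extend $\beta$ by constants. If there are no such edges, take $\beta=0$. Then $|\beta|,|\beta'|\le\eta$.

For $|s|\le1$, define the *leaf* $s$ to be the segment of points $(X,s+\beta(s)X)$ with $|X|\le R_1$. For small $\eta$, the leaves are disjoint and lie in $\mathbb D_{2R_1}$. Each leaf lies in an edge or avoids all edges. The leaves in $A$ therefore form an interval $I=[s_-,s_+]$ with $s_-<0<s_+$, and on their union $f$ depends only on $s$. We call an endpoint of $I$ in $(-1,1)$ a *wall*. Its leaf lies in $\partial A$.

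Along a leaf in $A$, the derivative of $u$ with respect to $X$ is $p=T_1+\beta(s)T_2$. It increases strictly with $X$. By (7), there is a constant $P\ge1$ with $|p|\le P$ for $|X|\le1$. Also by (7), $u\le C$ at $X=0$, and $u\ge cR_1^{1+c}-1$ at $X=\pm R_1$. By convexity, we can fix $R_1$ so that $p$ covers $[-4P,4P]$ on every leaf in $A$. Thus $X$ and $Y=T_2$ are continuous functions of $(p,s)\in[-4P,4P]\times I$, bounded by $C$.

**Step 2: The equations.** Between consecutive values $s_i$, the function $u$ is smooth with positive definite Hessian, so $(p,s)$ are smooth coordinates. There,
$$du=p\,dX+(1+\beta'X)Y\,ds,$$
$$dT_1\wedge dT_2=(Y_s+\beta'YY_p)\,dp\wedge ds,\qquad dx_1\wedge dx_2=(1+\beta'X)X_p\,dp\wedge ds .$$
The identities $d(du)=0$ and $dT_1\wedge dT_2=f\,dx_1\wedge dx_2$ become
$$X_s+Y_p=-\beta'\,\partial_p(XY),\qquad Y_s-fX_p=\tfrac12\beta'\,\partial_p(fX^2-Y^2).\tag{8}$$
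Each equation says that the $s$-derivative of a continuous function equals the $p$-derivative of a bounded one. Hence (8) also holds across the finitely many lines $s=s_i$, in the sense of distributions.

**Step 3: Removing the walls.** The map $T$ sends the leaf of a wall to a connected subset of $\partial B\cap\mathbb D_C$. This set contains no vertex, so it lies in one edge of $B$. Thus $Y(p,s_\pm)=\lambda_\pm(p)$ is affine in $p$. Its coefficients are bounded by $C$ because $Y$ is bounded.

Define $\lambda(p,s)$ to be zero if there is no wall, to be $\lambda_\pm(p)$ if there is one, and to interpolate linearly in $s$ if there are two. In the last case, integrate the second equation of (8) over $I$ against a test function $\chi(p)$. This gives
$$\Big|\int(\lambda_+-\lambda_-)\chi\,dp\Big|\le C(s_+-s_-)\int|\chi'|\,dp .$$
Taking one even and one odd test function shows that $\lambda_s$ has coefficients bounded by $C$, however close the walls are.

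Let $\pi:[-1,1]\to I$ be the folding map obtained by repeated reflection in the walls. It is the identity on $I$, and $\pi'=\pm1$. Define
$$U=(X,Z),\qquad X(p,s)=X(p,\pi s),\qquad Z(p,s)=\pi'(s)\,(Y-\lambda)(p,\pi s).$$
The function $U$ is bounded, and it is continuous because $Y=\lambda$ on the walls. Write $\Omega_j=(-jP,jP)\times(-\frac j4,\frac j4)$, and replace $f$ by $f\circ\pi$. Substituting $Y=\pi'Z+\lambda$ in (8), we obtain on $\Omega_4$, in the sense of distributions,
$$\mathcal LU:=(X_s+Z_p,\ Z_s-f(s)X_p)=g(p,s)+\eta\,\partial_p\big[N(p,s,U)\big].\tag{9}$$
Here $g=(-\pi'\lambda_p,-\lambda_s)$, so $g_1$ is independent of $p$ and $g_2$ is affine in $p$. The components of $N$ are quadratic polynomials in $(p,U)$. All coefficients of $g$ and $N$ are measurable functions of $s$ bounded by $C$.

**Step 4: A Sobolev estimate.** We use Bojarski's argument for the Beltrami equation; see [4]. Identify a pair $W=(W_1,W_2)$ with $W_1+iW_2$, and put $\zeta=p+is$. Then
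$$W_{\bar\zeta}+\frac{f-1}{f+1}\operatorname{Re}W_\zeta=\frac i2(\mathcal LW)_1-\frac{(\mathcal LW)_2}{f+1}.$$
If $W$ has compact support, then $W$ is the Cauchy transform of $W_{\bar\zeta}$, and $W_\zeta$ is the Beurling transform of $W_{\bar\zeta}$. The $L^\alpha$ norm of the Beurling transform tends to $1$ as $\alpha\to2$. Fix $\alpha>2$ such that this norm times $\frac{\Lambda-1}{\Lambda+1}$ is less than $1$. A Neumann series then gives, for each $j$, a bounded linear operator
$$\mathcal G:L^\alpha(\Omega_j;\mathbb R^2)\to W^{1,\alpha}(\Omega_j;\mathbb R^2)$$
with $\|\mathcal G\|\le C$ and $\mathcal{GL}W=W$ for all compactly supported $W\in W^{1,\alpha}$. We extend $\mathcal G$ complex-linearly to $\mathbb C^2$-valued functions. Recall that $W^{1,\alpha}$ embeds in the bounded continuous functions.

For small $h>0$, let $\bar U(p,s)=\frac1h\int_0^hU(p+t,s)\,dt$. Its $p$-derivative is a difference quotient of $U$. Averaging (9) gives $\|\mathcal L\bar U\|\le C+C\eta\|\bar U_p\|$ pointwise, so $\bar U$ is Lipschitz. Let $\chi$ be a fixed smooth cutoff supported in $\Omega_4$ and equal to $1$ on $\Omega_3$. Applying $\mathcal G$ gives
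$$\|\chi\bar U\|_{W^{1,\alpha}}\le C+C\eta\|\chi\bar U\|_{W^{1,\alpha}} .$$
For small $\eta$, we absorb the last term and let $h\to0$. This yields $\|U\|_{W^{1,\alpha}(\Omega_3)}\le C$.

**Step 5: Analyticity along the leaves.** We use a localized form of the parameter trick of Angenent [3]. Write $\mathcal L=\partial_s-K(s)\partial_p$ with a bounded matrix $K$. By Step 4 and the chain rule, (9) reads
$$U_s=(K+\eta N_U)U_p+g+\eta N_p,$$
where $N_U$ and $N_p$ are partial derivatives of the polynomial $N$.

Now let $\chi$ be a fixed smooth cutoff supported in $\Omega_3$ and equal to $1$ on $\Omega_2$. For small real $t$, the function $U^t(p,s)=U(p+t\chi(p,s),s)$ satisfies $\mathcal LU^t=F(t,U^t)$, where
$$F(t,W)=\Big[\frac{K+\eta N_U+t\chi_s\mathrm{Id}}{1+t\chi_p}-K\Big]W_p+g+\eta N_p .$$
Here $g$ is evaluated at $(p+t\chi,s)$, and $N_U$ and $N_p$ at $(p+t\chi,s,W)$. This formula is holomorphic in small complex $t$ and in $W$.

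Consider the map
$$W\mapsto\mathcal G\big[F(t,U+W)-F(0,U)\big]$$
on the closed unit ball of $W^{1,\alpha}(\Omega_3;\mathbb C^2)$. Its Lipschitz constant is at most $C(\eta+|t|)$, and it sends $0$ to a function of norm at most $C|t|$. For small $\eta$, it is therefore a contraction of the ball for all complex $|t|\le t_0$, where $t_0>0$ is a constant. Its fixed point is a uniform limit of iterates, so it is holomorphic in $t$.

For real $t$ near $0$, the function $U^t-U$ has compact support, and it tends to $0$ in $W^{1,\alpha}$ as $t\to0$. It is therefore this fixed point. Evaluating at $(p,s)\in\Omega_2$ shows that $t\mapsto U(p+t,s)$ agrees near $0$ with a holomorphic function bounded by $C$ on $|t|<t_0$. Thus $U$ is analytic in $p$, and
$$\|\partial_p^jU\|\le C\,j!\,t_0^{-j}\quad\text{on }\Omega_2\text{ for all }j.\tag{10}$$

**Step 6: Nondegeneracy.** The function $w=X_p$ is nonnegative. By (9) and (10), it is Lipschitz on $\Omega_2$. Apply $\partial_s\partial_p$ to the first equation of (9), apply $\partial_p^2$ to the second, and subtract. The terms in $Z$ cancel and those in $g$ vanish. This leaves
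$$w_{ss}+(fw_p)_p=\eta\big(\partial_s\partial_p^2[N_1]-\partial_p\partial_p^2[N_2]\big),$$
where $[N_i]$ denotes $N_i(p,s,U(p,s))$. By (10), the right side is the divergence of a vector field bounded by $C\eta$. The Harnack inequality for divergence-form equations with bounded measurable coefficients [14, Theorems 8.17 and 8.18] gives
$$\sup_{\Omega_1}w\le C\Big(\inf_{\Omega_1}w+\eta\Big).$$
On the leaf $s=0$, the function $X$ passes from $-1$ to $1$ within $|p|\le P$. So the supremum is at least $1/P$. For small $\eta$, we conclude that $c\le w(0,0)\le C$.

**Step 7: Analyticity across the leaves.** By (10) and Step 6, the function $X(\cdot,0)$ has a holomorphic inverse on a disc of constant radius. Hence the restrictions of $u$ and $\nabla u$ to the leaf through $0$ extend holomorphically to such a disc, with bound $C$. Rotate this leaf to the $x_1$-axis. Then $c\le u_{11}(0)\le C$, and near $0$,
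$$u_{22}=(f+u_{12}^2)/u_{11}$$
with a constant $f\in[1,\Lambda]$.

The Cauchy–Kovalevskaya theorem gives a holomorphic solution with the same Cauchy data on the $x_1$-axis. By the method of majorants, its radius of convergence and its size are controlled by the bounds above. Since $u$ is real analytic in the interior of $\triangle$, it has the same Taylor series at $0$. The identity theorem on the convex set $\operatorname{int}\triangle\cap(-\rho,\rho)^2$, followed by continuity, completes the proof. $\square$

*Proof of Lemma 2.2.* Let $z\notin\Sigma$ be interior to a triangle $\triangle$. Apply Lemma A.1 with $\delta=q(z,\Sigma)/C_4$, where $C_4\geq1$ is a large constant. By (G1), every $\sigma\in\Sigma$ has $u(\sigma)\ge cC_4$ in the new coordinates. By (7), both $\|\sigma\|$ and $\|T\sigma\|$ then exceed $R$. Hence Lemma A.2 applies.

The Hessian at $0$ is bounded and has determinant at least $1$, and the third derivatives of the extension are bounded near $0$. So there is a constant $\rho'\le\rho/4$ with $u(x)\ge c\|x\|^2$ for all $x\in\triangle$ with $\|x\|\le\rho'$. A point $x\in\triangle$ with $q(x,z)\le\theta q(z,\Sigma)$ has $u(x)\le\theta C_4$ in the new coordinates. For small $\theta$, convexity forces $\|x\|<\rho'$.

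At such points, Cauchy's estimates bound the error of the Taylor polynomial of degree $k$ by $C\sum_{j>k}(j+1)4^{-j}\le C2^{-k}$. Undoing the change of variables multiplies this error by $\delta\le1$. This proves the lemma, since the point $z$ of a regular polygon is not in $\Sigma$, by (G5).

Finally, any $x\in\triangle\setminus\Sigma$ satisfies $q(x,z)\le\theta q(z,\Sigma)$ for all interior points $z$ close enough to $x$. So $u|_\triangle$ extends analytically across $x$, as claimed in Theorem 1.2. $\square$

## B Missing Details of Section 3

### B.1 The BUILDMESH Procedure

*Proof of Lemma 3.1.* Each pair $(\sigma,\delta)$ contributes $O(1)$ lines, and $|A|\ge2^{-O(L)}$. This gives (M1).

For (M2), we first examine the grid of a pair with $\delta\ge\delta_\sigma$. The other grids only refine the arrangement. Put $z=T^{-1}y_\sigma$. Either $z=\sigma$, or (R3) gives $q(z,\sigma)\le C\delta$. By (G1), $V_z^{C\delta}$ contains $V_\sigma^\delta$, so it is $\gamma$-resolved. For large $C_1$, property (R2) gives $|\tilde V|\ge\frac12|V_\sigma^\delta|$. Properties (R1) and (G1) then give
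$$\tilde V\subset\hat V:=V_\sigma^{C\delta}$$
for some constant $C\ge2$. By (G4), $|\tilde V|\ge c|\hat V|$.

The set $\tilde V$ lies in a triangle whose area is four times that of the maximum-area triangle. So the latter has area at least $c|\hat V|\ge c\gamma^2|A|$. Barycentric coordinates are ratios of triangle areas, and $\hat V$ is convex. Hence every point of $\hat V$ has coordinates bounded by $C$ in the unrounded frame.

Let $E$ be the matrix of the two edge vectors of this frame, and let $E'$ be its rounded version. Then $\|E^{-1}\|\le C/(\gamma^2|A|)$. For large $C_2$, we get $\|E^{-1}E'-\mathrm{Id}\|\le\frac12$, and the origin of the frame moves by at most one unit. So the grid covers $\hat V$. Since the columns of $E$ lie in $\hat V-\hat V$, any two points of one grid parallelogram differ by a vector in
$$\tfrac3{C_3}(\hat V-\hat V).\tag{11}$$

Now let $Q$ be a mesh cell and let $a$ be an interior point. Choose $\sigma$ with $q(a,\sigma)=q(a,\Sigma)$, and let $\delta\le1$ be the smallest power of two that is at least $\max\{\delta_\sigma,D(a,\sigma)\}$. Since $a\in V_\sigma^\delta$, the cell $Q$ lies in one parallelogram of the grid of $(\sigma,\delta)$. For $x\in Q\cap V_\sigma^{2\delta}$, (11) and (G3) give
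$$q(x,a)\le\frac{C\delta}{C_3},\qquad D(x,\sigma)\le D(a,\sigma)+\langle Tx-T\sigma,x-a\rangle\le\delta+\frac{C\delta}{C_3}.$$
For large $C_3$, the function $D(\cdot,\sigma)$ thus never takes the value $2\delta$ on $Q$. By connectedness, $Q\subset V_\sigma^{2\delta}$.

If $\delta=\delta_\sigma$, then $Q$ lies in a core. Otherwise $\delta<2D(a,\sigma)\le2q(a,\Sigma)$, and the first inequality shows that $Q$ is regular once $C_3\ge2C/\theta$. $\square$

### B.2 The OPTIMIZE Procedure

To evaluate $J$, we must integrate the semi-algebraic function $\phi^*$ to high precision. Lairez, Mezzarobba, and Safey El Din [21] give a high-precision algorithm for semi-algebraic volumes. We need a bit bound that is also polynomial in the size of the input, so we include a direct argument. It uses the idea, familiar from Yomdin's work [27], of subdividing until a high derivative has constant sign.

**Lemma B.1.** *Let $F:[0,1]^2\to[-1,1]$ have a graph defined by a prenex formula with a bounded number of variables. Then $\int F$ can be computed within $2^{-j}$ in time polynomial in $j$ and the length of the formula.*

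*Proof.* We first construct a quadrature rule on $(0,1)$, with rational nodes and weights, and an integer $m=O(j)$. The rule has error at most $2^{-j-1}$ for every $g\in C^m(0,1)$ such that $|g|\le1$ and $g^{(m)}$ does not change sign.

Let $I$ be an interval at distance $d$ from $\{0,1\}$, with length $|I|\le d/(8m)$. Put $h=d/(2m)$. The $m$-th central difference of $g$ with step $h$ has absolute value at most $2^m$. It also equals $h^m$ times an average of $g^{(m)}$ over shifts of size at most $d/4$. Integrating over the $d/4$-neighborhood of $I$ gives
$$\int_I|g^{(m)}|\le(4m/d)^m .$$
Interpolate $g$ at $m$ equally spaced points of $I$. By Rolle's theorem, each derivative of the error of order less than $m$ vanishes somewhere in $I$. The integral of the absolute error is therefore at most $|I|^m\int_I|g^{(m)}|\le2^{-m}$.

Partition $[2^{-j-3},1-2^{-j-3}]$ into $O(mj)$ such intervals with dyadic endpoints, and integrate the interpolants. For a suitable $m=O(j)$, this is the required rule, and it is computable in polynomial time.

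Next, write $F=F(y,t)$ and use $z$ for its value. Eliminate quantifiers, and compute a cylindrical decomposition adapted to the resulting polynomials in $(y,t,z)$ and all their $z$-derivatives. Over each open cell of the $(y,t)$-plane, the graph of $F$ is one section, on which some polynomial $P$ of this family has $P=0$ and $P_z\ne0$. Implicit differentiation gives $\partial_t^mF=P_m/P_z^{2m-1}$ on the graph, where $P_m$ is a polynomial computable in polynomial time. Refine the decomposition by all the polynomials $P_m$.

Each open cell now has the form $\{y\in I,\ a(y)<t<b(y)\}$, and $\partial_t^mF$ has constant sign on it. Apply the rule, rescaled, to each fiber. The total error over the square is at most $2^{-j-1}$. What remains is a rational linear combination of polynomially many integrals
$$\int_I(b(y)-a(y))\,F\big(y,\ a(y)+t_i(b(y)-a(y))\big)\,dy,$$
where $t_i$ is a node.

Each integrand is bounded by $1$ and has a formula of polynomial length with a bounded number of variables. Apply the same procedure to it in one variable, with polynomially many additional bits of precision. This leaves polynomially many real numbers defined by such formulas, which we approximate using [5]. $\square$

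*Proof of Lemma 3.2.* If $P_Q$ is the polynomial on the mesh cell $Q$, then
$$\phi^*(y)=\max_Q\max_{x\in Q}\big(\langle x,y\rangle-P_Q(x)\big).$$
This is a maximum of affine functions of the coefficients, and $\int\phi\,d\mu$ is linear in them. So $J$ is a finite convex function of $O(k^2n^2\log^2\frac2\gamma)$ variables.

For rational coefficients, $\int\phi\,d\mu$ can be computed exactly. After rescaling its domain and its values, the function $\phi^*\mathbf 1_B$ satisfies the hypotheses of Lemma B.1. Thus $J$ can be evaluated to any precision in polynomial time.

By [15, Theorem 4.3.13], a convex function with such an evaluation oracle can be weakly minimized over a centered convex body in polynomial time. We apply this to the cube of half-side $H+1$ with tolerance $\gamma/4$. The output has value at most $\gamma/4$ above the value at any point of the cube whose distance from the boundary exceeds $\gamma/4$. These points include all of $\mathcal P$, which proves (O1). By (M1), every parameter of this computation has length polynomial in $L+\log\frac1\gamma$, which proves (O2). $\square$
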